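# Structure-Adaptive Conformal Testing without Swap Invariance: Finite-Sample FDR Control and Universally Optimal Power

Claude

*Autonomous unpublished manuscript*

## Abstract

The SCQ procedure of Sun, Sun and Zhao (2026) controls the false discovery rate in out-of-distribution testing with weights learned from the test sample. Its guarantee needs one labeled inlier for each test point, and a learner that cannot tell the two apart. We prove a finite-sample theorem that contains theirs and needs neither restriction. From it we build a single model-free procedure that asymptotically attains the power of the Bayes oracle for every identifiable stationary ergodic pattern of outliers. The number of labeled inliers may grow arbitrarily slowly. We also show that swap invariance can destroy power. When outliers arrive in bursts, there is a regime in which every swap-invariant mirror procedure has power tending to zero, while ours has power tending to one.

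## 1 Introduction

In out-of-distribution (OOD) testing, an analyst holds $n$ labeled inliers and must decide which of $m$ test points are outliers. Conformal methods allow this to be done with any machine learning score while controlling the false discovery rate (FDR; Benjamini and Hochberg, 1995) in finite samples (Bates et al., 2023; Marandon et al., 2024).

Outliers are rarely scattered evenly. Intrusions come in bursts and lesions occupy connected regions, so the evidence about one unit includes what is observed around it. Sun, Sun and Zhao (2026), henceforth SSZ, use such information through the structure-adaptive conformal q-value (SCQ). Their Theorem 1 gives finite-sample FDR control with weights learned from the test sample. Their Theorem 2 extends it to the model selection algorithm P-TAMS.

Both theorems rest on two restrictions. First, every test point needs its own labeled inlier as a mirror, so $n\ge m$. Second, the learned scores and weights must be invariant to swapping any test point with its mirror. The learner therefore sees each neighbor of a unit only as one member of an unordered pair. When the structure is local, the information lost in this way is not recovered as $m$ grows. This raises the question of whether model-free FDR control is compatible with the power of an oracle that conditions on all the observations. We show that it is.

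### 1.1 A preview of the method and contributions

Section 2 introduces the transposition conformal q-value (TCQ). An arbitrary algorithm distributes a unit budget over pairs made of a labeled position and a test position. A test unit collects the share of each of its pairs, evaluated on the data set in which that pair has been transposed. The contributions are as follows.

- *Validity without the two restrictions:* TCQ controls the FDR for every $n\ge1$ and every algorithm, under the same exchangeability condition as SSZ (Theorem 1). SCQ and P-TAMS are special cases (Proposition 2).

- *A finite-sample power guarantee:* Given a toolbox of rules that read unmasked neighbors, TCQ nearly matches the best rule in hindsight, on every data set (Theorem 2).

- *Universal optimality:* One procedure attains the power of the full-data Bayes oracle for every identifiable stationary ergodic model on $\mathbb Z^d$ (Theorem 3). It needs no Markov, mixing, smoothness or parametric assumption, and no relation between $n$ and $m$.

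- *A separation from existing methods:* For bursts of outliers, TCQ reaches the information-theoretic threshold. Swap-invariant mirror procedures cannot reach it. Neither can procedures that divide the error budget equally among the units (Theorem 4).

The results are theoretical, and we report no experiments.

### 1.2 Related work

**Mirror Methods.** SCQ, PLIS (Zhao and Sun, 2025a) and CLAW (Zhao and Sun, 2025b) apply the threshold of Barber and Candès (2015) to swap-invariant scores. Theorem 4(b) covers all three. It does not cover interactive methods such as AdaPT (Lei and Fithian, 2018), which may unmask a unit by giving up the chance to reject it.

**Conformal OOD Testing.** Mary and Roquain (2022) study how many labeled inliers are needed when there is no side information. Huo et al. (2025) and Lee et al. (2025) permit unit-specific scores trained on all the data. Their basic procedures give every unit the same share $\alpha/m$ of the error budget, so Theorem 4(c) applies to them.

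**Learned Weights and E-values.** Ignatiadis and Huber (2021) learn weights across folds. Fithian and Lei (2022) note that conditional calibration admits data-dependent weights whose expectations sum to at most one over the nulls. Proposition 1 enforces a budget of this kind for any learner. Its argument is related to the leave-one-out analysis of knockoffs by Barber et al. (2020), and to the swap that Barber et al. (2023) use for nonsymmetric algorithms. Our last step is the e-BH procedure of Wang and Ramdas (2022), in the compound form used by Ren and Barber (2024).

**Optimal Testing under Dependence.** Our oracle is that of Sun and Cai (2009), who attain it in parametric hidden Markov models. Abraham et al. (2022) treat nonparametric hidden Markov models. The FDR guarantees for these data-driven procedures are asymptotic and rely on the model. We borrow the idea of reaching universality through growing sliding windows from the denoiser of Weissman et al. (2005). We also use the null-proportion device of Storey (2002) and the exponential mechanism of McSherry and Talwar (2007).

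## 2 FDR Control without Swap Invariance

Section 2.1 states the assumption and recalls SCQ. Section 2.2 presents the new procedure and its validity.

### 2.1 Problem formulation

Let $\mathcal D_0=\{1,\dots,n\}$ index the labeled inliers and $\mathcal D^{\rm test}=\{n+1,\dots,n+m\}$ the test units. The features are $\mathbf X=(X_1,\dots,X_{n+m})$, with $X_i\in\mathbb R^p$. Test unit $j$ has side information $S_j$ and an unknown label $Y_j$, equal to 0 for an inlier and 1 for an outlier. Write $\mathcal H_0$ and $\mathcal H_1$ for the sets of test inliers and outliers. Any further inputs, such as training data and independent random seeds, are collected in $\mathbf O$.

Fix $\alpha\in(0,1)$. For a rejection set $\mathcal R$, the FDR, expected number of true positives, and average power are

$$
\mathrm{FDR}=\mathbb E\frac{|\mathcal R\cap\mathcal H_0|}{|\mathcal R|\vee1},\qquad
\mathrm{ETP}=\mathbb E|\mathcal R\cap\mathcal H_1|,\qquad
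\mathrm{AP}=\mathbb E\frac{|\mathcal R\cap\mathcal H_1|}{|\mathcal H_1|\vee1}.
$$

The marginal FDR is $\mathrm{mFDR}=\mathbb E|\mathcal R\cap\mathcal H_0|/\mathbb E|\mathcal R|$. Let $\mathbf X^{ij}$ denote $\mathbf X$ with entries $i$ and $j$ transposed.

**Assumption 1.** There is a known set $\mathcal E\subset\mathcal D_0\times\mathcal D^{\rm test}$ such that, conditionally on $(\mathbf Y,\mathbf S,\mathbf O)$,

$$
\mathbf X^{ij}\overset d=\mathbf X\qquad\text{for all }(i,j)\in\mathcal E\text{ with }j\in\mathcal H_0.
$$

SSZ assume in their condition (9) that labeled and test inliers are exchangeable given the outliers and the side information. This gives Assumption 1 with all pairs in $\mathcal E$, which is our default. Their weaker pairwise condition (10) gives it with $\mathcal E$ the matching of test points to mirrors.

A *swap-invariant mirror procedure* pairs each test point $X_j$ with its own labeled inlier $\tilde X_j$. It computes $V_j=h_j(X_j)$ and $\tilde V_j=h_j(\tilde X_j)$, where the functions $h_j$ depend only on $\mathbf S$, $\mathbf O$ and the unordered pairs $\{X_l,\tilde X_l\}$. Put

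$$
R(t)=|\{j:V_j\le t,\ V_j<\tilde V_j\}|,\qquad \tilde R(t)=|\{j:\tilde V_j\le t,\ \tilde V_j<V_j\}|.
$$

The procedure rejects

$$
\mathcal R_{\rm mir}=\{j:V_j\le\tau,\ V_j<\tilde V_j\},\qquad \tau=\max\{t:1+\tilde R(t)\le\alpha R(t)\},\tag{1}
$$

where $t$ ranges over the $2m$ scores and $\max\emptyset=-\infty$. SCQ has this form by Proposition 2 of SSZ. So does P-TAMS, once each of its coin flips is viewed as picking one member of an unordered pair.

### 2.2 The TCQ procedure

**Step 1: Choose an allocation.** An *allocation* is a measurable map, which may depend on $(\mathbf S,\mathbf O)$, that sends each data set $\mathbf x$ to numbers

$$
f_{ij}(\mathbf x)\ge0,\quad (i,j)\in\mathcal E,\qquad\text{with}\quad\sum_{(i,j)\in\mathcal E}f_{ij}(\mathbf x)\le1.\tag{2}
$$

No symmetry or stability is required.

**Step 2: Transpose and collect.** For each test unit, compute

$$
e_j=\sum_{i:(i,j)\in\mathcal E}f_{ij}(\mathbf X^{ij}).\tag{3}
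$$

**Step 3: Calculate q-values.** With $\min\emptyset=\infty$, set

$$
q_j=1\wedge\min_{l:\ 0<e_l\le e_j}\frac1{e_l\,|\{l':e_{l'}\ge e_l\}|},\qquad \mathcal R_{\rm tcq}=\{j:q_j\le\alpha\}.\tag{4}
$$

Call a set $\mathcal R$ *self-consistent* if $\alpha|\mathcal R|e_j\ge1$ for all $j\in\mathcal R$. Appendix A.1 shows that $\mathcal R_{\rm tcq}$ is self-consistent and contains every self-consistent set.

**Remark 1.** A good allocation marks the pairs $(i,j)$ for which moving the labeled inlier $x_i$ to position $j$ would cause a false rejection. It may fit scores, weights and thresholds to all the data. Overfitting can then cost power but cannot affect validity. Step 2 evaluates the allocation at most $|\mathcal E|$ times.

The normalization (2) holds on each transposed data set separately, yet it controls the total collected by the inliers.

**Proposition 1.** *Under Assumption 1, every allocation satisfies $\mathbb E\sum_{j\in\mathcal H_0}e_j\le1$.*

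**Theorem 1.** *Under Assumption 1, for all $n,m\ge1$ and every allocation, the TCQ procedure controls the FDR at level $\alpha$.*

The next result shows that Theorem 1 contains Theorems 1 and 2 of SSZ, including their extension to pairwise exchangeability.

**Proposition 2.** *For every swap-invariant mirror procedure, there is an allocation on the matching such that $\mathcal R_{\rm tcq}=\mathcal R_{\rm mir}$ on every data set.*

## 3 Conformalized Selection of Local Rules

### 3.1 General considerations

A *local rule* $a$ assigns to each test unit $j$ a rejection region $A_j\subset\mathbb R^p$ and a control region $B_j\subset\mathbb R^p$. Both may depend on $\mathbf S$, on the training data, and on the unmasked features of a fixed set of other test units, called the neighbors of $j$. The control regions come from a fixed finite list $\mathcal B_a$. The rule has *width* $w$ if each unit is a neighbor of at most $w-1$ others.

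For example, $A_j$ could threshold a p-value whose weight is computed from the neighbors, and $B_j$ could be the region where the unweighted p-value exceeds $1/2$.

For a data set $\mathbf x$, let $N(C)=|\{i\in\mathcal D_0:x_i\in C\}|$. Fix $\kappa\in(0,1/2]$ and define

$$
R_a=\sum_j\mathbb I(x_j\in A_j),\qquad
M_a=\sum_j\mathbb I(x_j\in B_j)\frac{N(A_j)}{N(B_j)\vee\kappa n},\qquad
N_a=\min_{B\in\mathcal B_a}N(B).\tag{5}
$$

Here $R_a$ counts the units flagged by the rule, and $M_a$ estimates how many of them are inliers. To see why, suppose inliers have law $P_0$. An inlier at position $j$ is $P_0(A_j)/P_0(B_j)$ times as likely to fall in $A_j$ as in $B_j$. Each labeled inlier is used at every position, so no matching is needed.

### 3.2 The selection algorithm

Let $\mathcal A$ be a finite toolbox of local rules of width $w$, and fix $\delta\in(0,1/2)$. Put

$$
\Delta=\frac w\kappa+\frac{2m}{\kappa^2n},\qquad \Gamma=\frac{4\Delta}{\alpha\delta^2}.
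$$

**Step 1: Score the rules.** Define

$$
U_a(\mathbf x)=\min\left\{R_a,\ \ \frac1\delta\Big(R_a-\frac{M_a+\Delta}\alpha\Big),\ \ m\Big(\frac{N_a}{\kappa n}-1\Big)\right\}.
$$

**Step 2: Select a rule.** Draw independent standard Gumbel variables $G_a$ once, include them in $\mathbf O$, and let

$$
\hat a(\mathbf x)=\arg\max_{a\in\mathcal A}\{U_a(\mathbf x)/\Gamma+G_a\}.
$$

**Step 3: Make the final decisions.** Run TCQ with the allocation

$$
f_{ij}(\mathbf x)=\frac{\mathbb I(x_i\in A_j,\ x_j\in B_j)}{\{N(B_j)\vee\kappa n\}\,M_{\hat a(\mathbf x)}},\tag{6}
$$

where the regions are those of $\hat a(\mathbf x)$ and $0/0=0$.

The entries of (6) sum to at most one, so Theorem 1 applies. For power, we compare with the best rule in hindsight:

$$
R^*=\max\{R_a:\ a\in\mathcal A,\ \ M_a+\Delta\le(1-\delta)\alpha R_a,\ \ N_a\ge2\kappa n\}.
$$

We set $R^*=0$ if no rule qualifies.

**Theorem 2.** *For every data set, with probability at least $1-2\delta$ over the Gumbel variables,*

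$$
|\mathcal R_{\rm tcq}|\ge R^*-\Gamma\log(|\mathcal A|/\delta).
$$

For fixed $\alpha$, $\kappa$ and $\delta$, the loss per test unit is of order $(w/m+1/n)\log(2|\mathcal A|)$. It can be small when $n$ is far below $m$.

## 4 Asymptotic Theories

### 4.1 The oracle benchmark

In Sections 4.1 and 4.2, the test units are the $m$ sites of a cube in $\mathbb Z^d$, and $S_j$ is a Euclidean vector.

**Assumption 2.** The field $(S_j,X_j,Y_j)_{j\in\mathbb Z^d}$ is stationary and ergodic. Given all side information, all labels and all outlier features, the inlier features are i.i.d. with a law $P_0$ that is not a point mass. The labeled inliers are i.i.d. from $P_0$. The field, the labeled inliers and $\mathbf O$ are mutually independent.

This implies Assumption 1. Beyond stationarity and ergodicity, it places no restriction on the dependence among labels, side information and outlier features.

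The oracle knows the law of the field and observes it at all sites of $\mathbb Z^d$. It ranks units by

$$
T_j=\mathbb P\big(Y_j=0\mid (S_l,X_l)_{l\in\mathbb Z^d}\big).
$$

We exclude degenerate oracles by assuming

$$
\mathbb P(T_0<\alpha)>0\qquad\text{and}\qquad\mathbb ET_0>\alpha.\tag{7}
$$

Define

$$
\beta=\inf\{t\ge\alpha:\mathbb E[(T_0-\alpha)\mathbb I(T_0\le t)]\ge0\},\qquad \Psi=\frac{\mathbb E(\beta-T_0)_+}{\beta-\alpha}.
$$

By (7) and right-continuity, $\beta\in(\alpha,1]$ and $\Psi>0$. The oracle rejects the units with $T_j<\beta$, together with enough ties to bring its mFDR to $\alpha$. It rejects an expected fraction $\Psi$ of the units.

**Proposition 3.** *Under Assumption 2 and (7), the following hold for any procedure, even one with the oracle's information.*

*(a) If $\mathrm{mFDR}\le\alpha$, then $\mathrm{ETP}\le(1-\alpha)\Psi m$.*

*(b) Suppose $\mathrm{FDR}\le\alpha$, and $\mathbb P(|\mathcal R|\ge\rho m)\to1$ for every $\rho<\Psi$. Then $|\mathcal R|/m\to\Psi$ in probability, $\mathrm{FDR}\to\alpha$, $\mathrm{mFDR}\to\alpha$, and $\mathrm{ETP}/m\to(1-\alpha)\Psi$.*

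By part (b), no FDR-controlling procedure can reject a fraction $\rho>\Psi$ of the units with probability tending to one. We use these two notions of optimality because an FDR constraint alone rewards gambles, such as rejecting everything with probability $\alpha$ (cf. Heller and Rosset, 2021).

### 4.2 Universal optimality

Let $\mathcal G$ be generated by all $S_j$ and by all $X_j$ with $j\ne0$. Define the random measure $\nu(C)=\mathbb P(Y_0=1,\ X_0\in C\mid\mathcal G)$.

**Assumption 3.** Almost surely, there is no $t>0$ with $\nu\ge tP_0$.

This is a conditional form of the usual identifiability condition for mixtures. It says that no portion of the outliers behaves exactly like inliers. For example, it holds when inliers are Gaussian and outliers are conditionally independent mean shifts, whatever the law of the labels.

We now specify the toolbox. At *level* $r$, partition each Euclidean space into the half-open dyadic cubes of side $2^{-r}$ whose coordinates lie in $[-r,r)$, plus one cell for the remainder. A level-$r$ rule reads the cells of $S_{j+u}$ for $\|u\|_\infty\le r$ and of $X_{j+u}$ for $0<\|u\|_\infty\le r$. It returns $A_j$ and $B_j$ as unions of cells, using the same lookup table at every site. Sites whose window leaves the cube receive $A_j=\emptyset$ and $B_j=\mathbb R^p$.

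The *universal procedure* is the algorithm of Section 3.2, with $\mathcal A$ the set of all rules of level at most $r$, $w=(2r+1)^d$, and $\kappa=\delta=1/(r+2)$. Here $r$ is the largest positive integer such that

$$
|\mathcal A|\le m\qquad\text{and}\qquad\Gamma\log(|\mathcal A|/\delta)\le m/r,\tag{8}
$$

and $r=1$ if there is none. The procedure uses no knowledge of the model and runs in time polynomial in $n$ and $m$.

**Theorem 3.** *The universal procedure controls the FDR at level $\alpha$ for all $n$ and $m$ whenever Assumption 1 holds for all pairs. Under Assumptions 2–3 and (7), as $\min(n,m)\to\infty$,*

$$
\frac{|\mathcal R_{\rm tcq}|}m\overset p\to\Psi,\qquad \mathrm{FDR}\to\alpha,\qquad\mathrm{mFDR}\to\alpha,\qquad\frac{\mathrm{ETP}}m\to(1-\alpha)\Psi.
$$

**Remark 2.** Assumption 3 costs nothing when the features are independent given $(\mathbf S,\mathbf Y)$, with outlier law $P_{1,S_j}$. Write $P_{1,s}=b(s)P_0+\{1-b(s)\}P'_{1,s}$ with $b(s)$ maximal, and relabel draws from the first component as inliers. The observations keep their law, and the relabeled model satisfies Assumptions 2–3. Any procedure valid under exchangeability must control the FDR in this model too. So whenever the relabeled model satisfies (7), no such procedure can guarantee a larger fraction of discoveries than the universal one.

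**Remark 3.** The condition $n\to\infty$ is necessary. Take i.i.d. units without side information, with marginal feature law $Q\ll P_0$. Suppose $n$ is fixed and $\mathbb P(\mathcal R=\emptyset)\to0$. Since $Q^{\otimes n}\ll P_0^{\otimes n}$, this convergence persists if the labeled sample is drawn from $Q$. In that model all units can be declared inliers, and the FDR tends to one.

Theorem 3 gives no rate, and its toolbox is chosen for generality. Theorem 2 applies equally to a small toolbox built from working models.

### 4.3 The cost of swap invariance

Divide the test units into known blocks of length $\ell$. Each block is independently a *burst* with probability $\epsilon=e^{-c\ell}$, where $c>0$ is fixed. All units in a burst are outliers with law $P_1$, and all other units are inliers with law $P_0$. Features are independent given the labels. The labeled inliers are i.i.d. from $P_0$, and they, the test data and $\mathbf O$ are mutually independent. We let $\ell\to\infty$, and we let the expected number of bursts $m\epsilon/\ell$ tend to infinity.

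Assume that $L=dP_1/dP_0$ exists. For independent $X\sim P_1$ and $\tilde X\sim P_0$, put

$$
I=\mathbb E\log L(X),\qquad I_{\rm sw}=\mathbb E\log\frac{L(X)+L(\tilde X)}2.
$$

These measure the information in one outlier before and after it is masked by a mirror.

Call a procedure *equal-share* if $\mathbb E[\mathbb I(j\in\mathcal R)/(|\mathcal R|\vee1)]\le\alpha/m$ for every inlier $j$, whenever the labels are fixed, the features are independent, and the inliers share a common law. The basic procedures of Bates et al. (2023), Marandon et al. (2024), Huo et al. (2025) and Lee et al. (2025) have this property.

**Theorem 4.** *Suppose $I<\infty$ and $P_0(L<\alpha)>0$. Then $I_{\rm sw}<I$. Moreover, with all procedures allowed to know $P_0$, $P_1$ and $c$:*

*(a) If $c<I$, there is a deterministic allocation for which TCQ has $\mathrm{AP}\to1$, however slowly $n\to\infty$.*

*(b) If $c>I_{\rm sw}$, every swap-invariant mirror procedure has $\mathrm{AP}\to0$.*

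*(c) For every $c>0$, every equal-share procedure has $\limsup\mathrm{AP}\le\alpha$.*

*(d) If $c>I$, every procedure with $\mathrm{FDR}\le\alpha$ has $\limsup\mathrm{AP}\le\alpha$.*

Thus for $I_{\rm sw}<c<I$, TCQ finds almost all outliers, while SCQ and P-TAMS find almost none, whatever their classifiers and weights. For instance, if $P_0$ is uniform on $(0,1)$ and $P_1$ is uniform on $(0,1/2)$, then $I=\log2$ and $I_{\rm sw}=\frac12\log2$. At a given burst frequency, a swap-invariant mirror procedure then needs bursts at least twice as long.

## A Technical Proofs

### A.1 Proof of Proposition 1 and Theorem 1

Condition on $(\mathbf Y,\mathbf S,\mathbf O)$. Applying Assumption 1 to each term and then using (2),

$$
\mathbb E\sum_{j\in\mathcal H_0}e_j=\sum_{(i,j)\in\mathcal E:\ j\in\mathcal H_0}\mathbb Ef_{ij}(\mathbf X^{ij})=\mathbb E\sum_{(i,j)\in\mathcal E:\ j\in\mathcal H_0}f_{ij}(\mathbf X)\le1.
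$$

By (4), $q_j\le\alpha$ exactly when $j$ belongs to a self-consistent set of the form $\{l':e_{l'}\ge e_l\}$. These level sets are nested, so $\mathcal R_{\rm tcq}$ is self-consistent. Any nonempty self-consistent set lies in the level set at its smallest $e_l$, which is also self-consistent. It therefore lies in $\mathcal R_{\rm tcq}$.

Self-consistency gives

$$
\frac{|\mathcal R_{\rm tcq}\cap\mathcal H_0|}{|\mathcal R_{\rm tcq}|\vee1}\le\alpha\sum_{j\in\mathcal H_0}e_j.
$$

Taking expectations proves the theorem. ∎

### A.2 Proof of Proposition 2

Let $i(j)$ be the index of the mirror of $j$. With $t$ ranging over the scores, define

$$
\tau'=\max\{t:\tilde R(t)\le\alpha(R(t)+1)\},\qquad
f_{i(j)j}=\frac{\mathbb I(\tilde V_j\le\tau',\ \tilde V_j<V_j)}{\tilde R(\tau')\vee1}.
$$

This is an allocation. By swap invariance, transposing $i(j)$ and $j$ exchanges $V_j$ with $\tilde V_j$ and leaves the other scores unchanged. Hence $e_j=0$ unless $V_j<\tilde V_j$.

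Suppose $V_j<\tilde V_j$. For $t\ge V_j$, the transposition changes $(R(t),\tilde R(t))$ into $(R(t)-1,\tilde R(t)+1)$. For such $t$, the inequality defining $\tau'$ on the transposed data is therefore the inequality defining $\tau$ on the original data. So $\tau'(\mathbf X^{i(j)j})\ge V_j$ if and only if $\tau\ge V_j$, and in that case the two thresholds are equal. It follows that

$$
e_j=\frac{\mathbb I(j\in\mathcal R_{\rm mir})}{1+\tilde R(\tau)}.
$$

By (1), $\mathcal R_{\rm mir}$ is self-consistent. All other units have $e_j=0$, so $\mathcal R_{\rm tcq}=\mathcal R_{\rm mir}$. ∎

### A.3 Proof of Theorem 2

**Step (a): The effect of one transposition.** Fix a rule, and transpose a labeled entry with a test entry. The triple $(x_j,A_j,B_j)$ changes for at most $w$ test units, and each count $N(C)$ changes by at most one. Thus $R_a$ changes by at most $w\le\Delta$.

Each summand of $M_a$ lies in $[0,1/\kappa]$. A summand whose triple is unchanged moves by at most

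$$
\frac1{\kappa n}+\frac n{(\kappa n)^2}\le\frac2{\kappa^2n}.
$$

Hence $M_a$ changes by at most $\Delta$. The third term in $U_a$ changes by at most $m/(\kappa n)\le\Delta$. Altogether $U_a$ changes by at most $2\Delta/(\alpha\delta)$, and $y_a=U_a/\Gamma$ changes by at most $\delta/2$.

**Step (b): The selection is stable and nearly optimal.** For independent standard Gumbel variables and $t\ge0$,

$$
\mathbb P\Big(y_a+G_a>t+\max_{b\ne a}(y_b+G_b)\Big)=\frac{e^{y_a}}{e^{y_a}+e^t\sum_{b\ne a}e^{y_b}}.
$$

Take $t=\delta$ and sum over $a$. The winner leads by more than $\delta$ with probability at least $e^{-\delta}\ge1-\delta$. By Step (a), on this event $\hat a(\mathbf X^{ij})=\hat a(\mathbf X)$ for all $(i,j)$.

Taking $t=0$ gives $\mathbb P(\hat a=a)\le\exp(y_a-\max_by_b)$. By a union bound, with probability at least $1-\delta$,

$$
U_{\hat a}\ge\max_aU_a-\Gamma\log(|\mathcal A|/\delta).
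$$

**Step (c): The flagged units are rejected.** Work on both events of Step (b). We may assume $R^*>\Gamma\log(|\mathcal A|/\delta)$, since otherwise the claim is trivial. Every rule that qualifies in the definition of $R^*$ has $U_a=R_a$. Therefore

$$
R_{\hat a}\ge U_{\hat a}\ge R^*-\Gamma\log(|\mathcal A|/\delta)>0.
$$

Positivity of $U_{\hat a}$ gives $M_{\hat a}+\Delta<\alpha R_{\hat a}$ and $N_{\hat a}>\kappa n$.

Take a test unit $j$ with $X_j\in A_j$, and one of the $N(B_j)$ labeled indices $i$ with $X_i\in B_j$. Transposing $i$ and $j$ changes neither the selected rule nor the regions $A_j,B_j$. It makes the indicator in (6) equal to one, and it cannot increase $N(B_j)$. Hence

$$
f_{ij}(\mathbf X^{ij})\ge\frac1{N(B_j)\,(M_{\hat a}+\Delta)},
$$

where the right side is evaluated at $\mathbf X$. Summing over these $i$ gives $e_j\ge1/(M_{\hat a}+\Delta)>1/(\alpha R_{\hat a})$. So the $R_{\hat a}$ flagged units form a self-consistent set, and all of them are rejected. ∎

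### A.4 Proof of Proposition 3

Let $\hat\Psi=\sum_j(\beta-T_j)_+/\{m(\beta-\alpha)\}$, with the sum over the cube. Then $\mathbb E\hat\Psi=\Psi$, and $\hat\Psi\to\Psi$ in probability by the mean ergodic theorem. Every set $\mathcal R$ satisfies

$$
\sum_{j\in\mathcal R}(T_j-\alpha)=(\beta-\alpha)|\mathcal R|-\sum_{j\in\mathcal R}(\beta-T_j)\ge(\beta-\alpha)(|\mathcal R|-m\hat\Psi).\tag{A.1}
$$

Given the observed field, the labeled sample and $\mathbf O$, the expected number of false rejections is $\sum_{j\in\mathcal R}T_j$.

**(a)** Let $D$ be the expectation of the left side of (A.1). The mFDR constraint says that $D\le0$, and (A.1) gives $\mathbb E|\mathcal R|\le m\Psi+D/(\beta-\alpha)$. Hence

$$
\mathrm{ETP}=(1-\alpha)\mathbb E|\mathcal R|-D\le(1-\alpha)m\Psi+\frac{1-\beta}{\beta-\alpha}D\le(1-\alpha)m\Psi.
$$

**(b)** Put $\bar T=\sum_{j\in\mathcal R}T_j/(|\mathcal R|\vee1)\in[0,1]$, so that $\mathbb E\bar T=\mathrm{FDR}\le\alpha$. With probability tending to one, $\mathcal R$ is nonempty, and then (A.1) gives

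$$
\bar T-\alpha\ge(\beta-\alpha)\big(1-m\hat\Psi/|\mathcal R|\big).\tag{A.2}
$$

By hypothesis, the negative part of the right side tends to zero in probability. Since $\bar T$ is bounded, $\mathbb E(\alpha-\bar T)_+\to0$. Together with $\mathbb E\bar T\le\alpha$, this gives $\mathbb E|\bar T-\alpha|\to0$. Now (A.2) forces $|\mathcal R|/m\le\Psi+o_p(1)$, so $|\mathcal R|/m\to\Psi$ in probability. The other limits follow by bounded convergence. ∎

### A.5 Proof of Theorem 3

Validity follows from Theorem 1. By Proposition 3(b), it remains to show that $\mathbb P(|\mathcal R_{\rm tcq}|\ge\rho m)\to1$ for each fixed $\rho\in(0,\Psi)$.

**Step (a): A local rejection region.** Since $\mathbb P(Y_0=0)>0$, ergodicity implies that there are infinitely many inliers almost surely. As $P_0$ is not a point mass, the law of the observed field has no atoms.

By the definition of $\beta$,

$$
\mathbb E[(T_0-\alpha)\mathbb I(T_0<\beta)]\le0\le\mathbb E[(T_0-\alpha)\mathbb I(T_0\le\beta)].
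$$

So there is an observable event $F^*$ with $\{T_0<\beta\}\subset F^*\subset\{T_0\le\beta\}$ and $\mathbb E[(T_0-\alpha)\mathbb I_{F^*}]=0$. It satisfies

$$
(\beta-\alpha)\mathbb P(F^*)=\mathbb E[(\beta-T_0)\mathbb I_{F^*}]=\mathbb E(\beta-T_0)_+,
$$

so $\mathbb P(F^*)=\Psi$.

The event $F^*$ contains $\{T_0<\alpha\}$, which has positive probability. It must therefore also meet $\{T_0>\alpha\}$ with positive probability. Removing a small piece of that intersection gives an event $F$ with

$$
\mathbb P(F)>\rho,\qquad\mathbb P(F,\ Y_0=0)<\alpha\mathbb P(F).\tag{A.3}
$$

The events determined by the cells of finitely many $S_j$ and $X_j$, at some finite level, form an algebra that generates the observable events. Both inequalities in (A.3) are strict, so we may take $F$ in this algebra. Then $F=\{X_0\in A_0\}$, where $A_0$ is a union of cells determined by finitely many cells of variables other than $X_0$.

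Let $\pi=\mathbb P(Y_0=0\mid\mathcal G)$. Conditioning first on $\mathcal G$ and all the labels, Assumption 2 gives, for every Borel set $C$,

$$
\mathbb P(Y_0=0,\ X_0\in C\mid\mathcal G)=\pi P_0(C).\tag{A.4}
$$

In particular $\mathbb P(F,\ Y_0=0)=\mathbb E[\pi P_0(A_0)]$. Choose $\eta>0$ such that $\mathbb E[\pi P_0(A_0)]+3\eta<\alpha\mathbb P(F)$.

**Step (b): A local control region.** Enumerate the finite unions of cells that have positive $P_0$-mass as $C_1=\mathbb R^p,C_2,\dots$. An inequality $\nu\ge tP_0$ on finite unions of cells would extend to all Borel sets by the monotone class theorem. Assumption 3 therefore gives $\inf_k\nu(C_k)/P_0(C_k)=0$ almost surely.

Choose $J$ so that, with probability at least $1-\eta$, some $k\le J$ has $\nu(C_k)\le\eta P_0(C_k)$. Let $B^*$ be the first such $C_k$, and let $B^*=\mathbb R^p$ if there is none. Both $A_0$ and $B^*$ are $\mathcal G$-measurable and take finitely many values. By (A.4),

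$$
\mathbb E\Big[\mathbb I(X_0\in B^*)\frac{P_0(A_0)}{P_0(B^*)}\Big]
=\mathbb E\Big[P_0(A_0)\Big(\pi+\frac{\nu(B^*)}{P_0(B^*)}\Big)\Big]
\le\mathbb E[\pi P_0(A_0)]+2\eta.
$$

Outside an event of arbitrarily small probability, $B^*$ agrees with some $B_0\in\{C_1,\dots,C_J\}$ that is determined by finitely many cells of variables other than $X_0$. The integrand on the left is bounded by $1/\min_{k\le J}P_0(C_k)$. We can thus choose $B_0$ so that the expectation grows by at most $\eta$, which gives

$$
v:=\mathbb E\Big[\mathbb I(X_0\in B_0)\frac{P_0(A_0)}{P_0(B_0)}\Big]<\alpha\mathbb P(F).\tag{A.5}
$$

The partitions are nested, so the translates of $(A_0,B_0)$ define a rule $a$ of some finite level, with $\mathcal B_a\subset\{C_1,\dots,C_J\}$.

**Step (c): Passing to the data.** At any fixed level, $\Delta/m\to0$ as $\min(n,m)\to\infty$. The level chosen in (8) therefore tends to infinity. Consequently $a\in\mathcal A$ eventually, $\kappa=\delta\to0$, and

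$$
\Delta\le\Gamma\log(|\mathcal A|/\delta)=o(m).
$$

The rule $a$ uses finitely many regions $C$, and $N(C)/n\to P_0(C)$ in probability for each of them. Its boundary sites number $o(m)$. The mean ergodic theorem now gives

$$
R_a/m\overset p\to\mathbb P(F),\qquad M_a/m\overset p\to v,\qquad\mathbb P(N_a\ge2\kappa n)\to1.
$$

By (A.5), $a$ qualifies in the definition of $R^*$ with probability tending to one. Theorem 2 yields $|\mathcal R_{\rm tcq}|/m\ge\mathbb P(F)-o_p(1)$. Since $\mathbb P(F)>\rho$, the proof is complete. ∎

### A.6 Proof of Theorem 4

Since $I<\infty$, $\log L(X)$ is integrable. So is the variable defining $I_{\rm sw}$, because it lies between $\log L(X)-\log2$ and $\{\log L(X)\}_++L(\tilde X)$.

The condition $P_0(L<\alpha)>0$ implies that $L(\tilde X)$ is not constant. By independence, neither is $L(\tilde X)/L(X)$, whose mean is $P_0(L>0)\le1$. The strict form of Jensen's inequality gives

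$$
I_{\rm sw}-I=\mathbb E\log\frac{1+L(\tilde X)/L(X)}2<0.
$$

Below we use $|\mathcal H_1|=m\epsilon\{1+o_p(1)\}$ and $\ell=o(m\epsilon)$. Both follow from $m\epsilon/\ell\to\infty$.

**Part (a).** Let $B=\{L<\alpha\}$, so that $P_1(B)<\alpha P_0(B)$. Fix $c'\in(c,I)$. Set $\phi_j(\mathbf x)=1$ if the product of $L(x_l)$ over the other units $l$ in the block of $j$ is at least $e^{c'\ell}$, and $\phi_j(\mathbf x)=0$ otherwise. With $0/0=0$, use the allocation

$$
f_{ij}(\mathbf x)=\frac{\phi_j\,\mathbb I(x_j\in B)}{nM},\qquad M=\sum_j\phi_j\,\mathbb I(x_j\in B).
$$

Transposing $i$ and $j$ leaves $\phi_j$ unchanged and increases $M$ by at most $\ell$. Thus

$$
e_j\ge\frac{\phi_j\,N(B)}{n(M+\ell)}.\tag{A.6}
$$

Markov's inequality gives $\mathbb P(\phi_j=1\mid Y_j=0)\le e^{-c'\ell}=o(\epsilon)$. The law of large numbers gives $\mathbb P(\phi_j=1\mid Y_j=1)\to1$. So the set $\Phi=\{j:\phi_j=1\}$ differs from $\mathcal H_1$ in $o_p(m\epsilon)$ units. It follows that

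$$
\frac{|\Phi|}{m\epsilon}\overset p\to1,\qquad\frac{M+\ell}{m\epsilon}\overset p\to P_1(B),\qquad\frac{N(B)}n\overset p\to P_0(B).
$$

By (A.6), $\Phi$ is self-consistent with probability tending to one. Hence $\mathrm{AP}\to1$.

**Part (b).** Let $\mathcal F$ be generated by $\mathbf O$ and the unordered pairs. Given $\mathcal F$, the blocks are independently bursts, with probabilities

$$
\gamma_b=\frac{\epsilon\Lambda_b}{1-\epsilon+\epsilon\Lambda_b},\qquad\Lambda_b=\prod_{j\text{ in block }b}\frac{L(X_j)+L(\tilde X_j)}2.
$$

Put $\theta=(1-\alpha)/(1+\alpha)$ and $\eta=\theta/16$. In a burst, $\ell^{-1}\log(\epsilon\Lambda_b)\to I_{\rm sw}-c<0$ in probability. Hence

$$
\mathbb P(\gamma_b>\eta)\le\frac{\mathbb E[\gamma_b\mathbb I(\gamma_b>\eta)]}\eta=\frac\epsilon\eta\,\mathbb P(\gamma_b>\eta\mid b\text{ is a burst})=o(\epsilon).\tag{A.7}
$$

The number $W$ of units in blocks with $\gamma_b>\eta$ is therefore $o_p(m\epsilon)$.

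Discard the units with $V_j=\tilde V_j$, and order the rest by $\min(V_j,\tilde V_j)$, breaking ties by index. This list is $\mathcal F$-measurable. Give a unit the sign $+1$ if $V_j<\tilde V_j$ and $-1$ otherwise, and let $Z_k$ be the sum of the first $k$ signs. By (1), all rejections lie among the first $k$ units for some $k$ with $Z_k\ge\theta k$.

Fix $t>0$ and let $k_0=\lceil tm\epsilon\rceil$. We show that, with probability tending to one, no $k\ge k_0$ has $Z_k\ge\theta k$.

Given $\mathcal F$ and the labels, the inlier signs are independent and fair. Replace the outlier signs by fresh fair signs, and call the resulting simple random walk $Z'_k$. Let $O_k$ count the outliers among the first $k$ units that lie in blocks with $\gamma_b\le\eta$, using the whole list if $k$ exceeds its length. Then

$$
Z_k\le Z'_k+2W+2O_k.
$$

The strong law of large numbers gives $\sup_{k\ge k_0}|Z'_k|/k=o_p(1)$, and $W/k_0=o_p(1)$.

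Given $\mathcal F$, the variable $O_k$ is a sum of independent block contributions, with mean at most $\eta k$ and variance at most $\ell k$. By Chebyshev's inequality,

$$
\mathbb P\big(O_{2^sk_0}>2\eta\,2^sk_0\text{ for some integer }s\ge0\big)\le\sum_{s\ge0}\frac\ell{\eta^22^sk_0}=\frac{2\ell}{\eta^2k_0}\to0.
$$

Outside this event, monotonicity gives $O_k\le4\eta k$ for all $k\ge k_0$. Hence $Z_k/k\le\theta/2+o_p(1)$ uniformly in $k\ge k_0$, and $\mathbb P(|\mathcal R_{\rm mir}|\ge k_0)\to0$. Since $t$ was arbitrary, $\mathrm{AP}\to0$.

For parts (c) and (d), it suffices to show that, for each $t>0$,

$$
\limsup\mathbb P(|\mathcal R|\ge tm\epsilon)\le\alpha.\tag{A.8}
$$

Indeed, (A.8) gives $\limsup\mathrm{AP}\le\alpha+t$ for every $t>0$.

**Part (c).** Let $\psi_j=\mathbb I(j\in\mathcal R)/(|\mathcal R|\vee1)$. Starting from the law given $Y_j=1$, redraw $X_j$ from $P_0$ and declare $j$ an inlier. Under the new law, the equal-share property gives $\mathbb E\psi_j\le\alpha/m$. The original law of the observations given $Y_j=1$ has density $L(X_j)$ with respect to the new one. So for every $u>0$,

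$$
\mathbb E[\psi_j\,\mathbb I\{Y_j=1,\ L(X_j)\le u\}]\le\epsilon u\alpha/m.
$$

On the event $|\mathcal R|\ge tm\epsilon$, the $\psi_j$ sum to one and each is at most $1/(tm\epsilon)$. Split this sum into inliers, outliers with $L(X_j)\le u$, and the remaining outliers. Taking expectations,

$$
\mathbb P(|\mathcal R|\ge tm\epsilon)\le\alpha+\epsilon u\alpha+P_1(L>u)/t.
$$

Letting $\ell\to\infty$ and then $u\to\infty$ proves (A.8).

**Part (d).** Condition on all the observations. The posterior burst probabilities have the form in part (b), with $\Lambda_b=\prod_jL(X_j)$. Since $c>I$, the argument for (A.7) gives $W=o_p(m\epsilon)$ for every fixed $\eta\in(0,1)$.

When $|\mathcal R|\ge tm\epsilon$ and $W\le\eta tm\epsilon$, the posterior mean of the false discovery proportion is at least $(1-\eta)^2$. Hence

$$
\limsup\mathbb P(|\mathcal R|\ge tm\epsilon)\le\frac{\alpha}{(1-\eta)^2}.
$$

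Letting $\eta\to0$ proves (A.8). ∎
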